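# A Tight Query Lower Bound for Certifying Constrained Quadratic Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest eigenvalue is the standard certificate for the maximum of a quadratic form over a structured set, such as the hypercube or the sparse vectors. On random matrices it is loose, and it is conjectured that no efficient algorithm improves it. We settle this question for algorithms that access a $d\times d$ matrix through matrix–vector products, with arbitrary adaptivity and unlimited computation. For the Sherrington–Kirkpatrick model, $O(\log d)$ products certify the spectral bound $2+\varepsilon$, whereas certifying $2-\varepsilon$ requires $\Omega(d)$ products. This is optimal, since $d$ products reveal the matrix. The result follows from a general theorem: a vector with bounded, centered, i.i.d. entries can be planted close to a random subspace so that a linear number of products cannot detect it. The proof continues the acceptance probability of an algorithm to complex signal strengths, which turns a low-degree calculation into a bound on all adaptive algorithms. We also obtain linear lower bounds for estimating the $\ell_\infty\to\ell_2$ norm and the sparse top eigenvalue.

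## 1. Introduction

Many guarantees in machine learning are upper bounds on a constrained quadratic form. Examples are the sensitivity of a linear map to $\ell_\infty$ perturbations [1], the variance explained by a sparse direction [8], and the quality of the best clustering into two groups [11]. Dropping the constraint gives the largest eigenvalue. This bound is cheap because it needs only a few matrix–vector products, which are often the only practical way to access a Hessian or a Jacobian.

Whether anything better can be certified efficiently is a basic open question. In the Sherrington–Kirkpatrick (SK) model, the true maximum over the hypercube is about $1.526$ and the spectral bound is $2$. Bandeira, Kunisky and Wein [2] showed that no polynomial-time algorithm narrows this gap, provided that the low-degree conjecture holds. Unconditional results cover particular convex relaxations [12, 13, 15, 16]. As far as we know, they leave open the possibility that a few adaptively chosen products, processed nonlinearly, give a better certificate.

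In this paper, we rule out that possibility and determine the query complexity up to a constant factor. Our contributions are the following.

- We prove that detecting a noisy planted vector in a random subspace of proportional dimension requires $\Omega(d)$ adaptive products. This holds for every bounded, centered, i.i.d. prior, and the advantage of every test tends to zero.
- We show that, in this model, the advantage of $T$ adaptive products is controlled by the low-degree likelihood ratio at degree $O(T+\log d)$. No conjecture is used.
- We deduce a certification lower bound for every orthogonally invariant ensemble. For the SK model, certifying any constant strictly between the true value and $2$ takes $\Theta(d)$ products.
- We prove that $\Omega(d)$ products are needed to estimate the $\ell_\infty\to\ell_2$ norm within a factor below $\sqrt{\pi/2}$, or the sparse top eigenvalue within any constant factor.

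These are oracle lower bounds. They do not prove the conjecture for polynomial-time algorithms that read the whole matrix.

Sec. 2 fixes notation and reviews earlier work, and Sec. 3 formulates the problem. Sec. 4 gives the lower bounds and the main argument, and Sec. 5 concludes. The remaining proofs are in Appendix A.

## 2. Preliminaries and related works

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Pi_E$ for the orthogonal projection onto a subspace $E$. A *Haar projection* projects onto a uniformly random subspace of a given dimension. Limits are taken as $d\to\infty$.

We use the inequalities of Hoeffding and Bernstein, standard nets of the sphere, and Lévy's inequality. The last says that if $\xi$ is uniform on the unit sphere of $\mathbb R^n$ and $f$ is 1-Lipschitz, then
$$\Pr(|f(\xi)-\mathbb Ef(\xi)|>t)\le 2e^{-c_*nt^2}$$
for an absolute constant $c_*>0$.

### 2.1. Certification and quiet planting

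A GOE matrix is a symmetric Gaussian matrix with off-diagonal variance $1/d$ and diagonal variance $2/d$. Its spectrum follows the semicircle law, and its extreme eigenvalues tend to $\pm2$. The maximum of its quadratic form over $\{\pm d^{-1/2}\}^d$ converges in probability to a constant $2\mathsf P_*<2$, numerically about $1.526$, given by the Parisi formula [18].

The basic semidefinite relaxation certifies only $2-o(1)$ [16]. The same holds for sum-of-squares relaxations of degree four [13, 15] and of degree a small power of $d$ [12].

Bandeira, Kunisky and Wein [2] introduced the planting that we use. They hide a structured vector near the kernel of a negatively spiked Gaussian matrix, make that kernel the top eigenspace, and bound the low-degree likelihood ratio. The planted vector problem is also studied in [11, 12, 14, 15]. Our model, the reduction in Sec. 4.2 and the moment calculation in Appendix A.3 are adapted from [2]. The passage from that calculation to adaptive algorithms is new.

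### 2.2. Lower bounds for first-order algorithms

Celentano, Montanari and Wu [7] prove sharp estimation lower bounds for first-order methods with coordinatewise Lipschitz updates and a fixed number of iterations. Simchowitz, El Alaoui and Recht [17] allow arbitrary adaptive products and obtain logarithmic bounds for PCA at a constant eigengap. We borrow their idea of controlling the overlap with a hidden vector through truncated likelihoods.

Braverman et al. [4] obtain linear bounds for eigenvalue estimation at inverse-polynomial accuracy. They use the fact that the unexplored part of an invariant matrix remains invariant, and so do we. Chewi et al. [9] reduce adaptive algorithms to block Krylov methods on rotationally invariant inputs. These arguments do not give our result: our two hypotheses have the same spectrum, and one of them is not rotationally invariant.

Brennan et al. [5] transfer low-degree bounds to statistical query algorithms, which use a different oracle. Approximating a function from its Taylor coefficients at zero, using a complex neighborhood of a real segment, is familiar from Barvinok's interpolation method [3].

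## 3. Formulation of certification with matrix–vector queries

A *$T$-query algorithm* chooses vectors $v_1,\dots,v_T$ adaptively and receives the exact products $Av_1,\dots,Av_T$. It may use randomness and any measurable computation. For a set $\mathcal S$ of unit vectors, put $\operatorname{val}_{\mathcal S}(A)=\sup_{z\in\mathcal S}z^\top Az$.

**Definition 1 (Certifier).** A *certifier with error $\delta\in(0,1)$* is an algorithm that outputs a number $U$ such that, for every symmetric $A$,
$$\Pr\big(U\ge \operatorname{val}_{\mathcal S}(A)\big)\ge1-\delta .$$
The probability is over the coins of the algorithm.

Some error must be allowed, since even the power method can miss the top eigenvector. The question is how small $U$ can be on a typical random input.

Fix $\rho,\theta_0\in(0,1)$ and a distribution $\nu$ on $[-B,B]$ with mean zero and variance one. Put $r=\lfloor\rho d\rfloor$ and $N=d-r$. Constants depend only on $(\rho,\theta_0,\nu)$, the constant $C$ may change from line to line, and $d$ is sufficiently large.

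**Definition 2 (Planted subspace).** Draw $x\sim\nu^{\otimes d}$ and set $u=x/\|x\|$, using a fixed unit vector if $x=0$. For $\theta\in[0,1)$, let $Y\in\mathbb R^{N\times d}$ have independent rows with law $\mathcal N(0,I-\theta uu^\top)$. Let $P$ be the projection onto $\ker Y$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for this model.

Under $\mathbb P_0$, the matrix $P$ is a Haar projection of rank $r$, independent of $u$.

The span of $N$ independent $\mathcal N(0,\Sigma)$ vectors has density $\det(\Sigma)^{-N/2}\det(H^\top\Sigma^{-1}H)^{-d/2}$ relative to the uniform law, where $H$ is an orthonormal basis of the span [10]. Hence, given $u$, the density of $P$ relative to the Haar law is
$$h_{u,\theta}(P)=(1-\theta)^{r/2}\,(1-\theta\,u^\top Pu)^{-d/2}.\tag{1}$$

Under the Haar law, $u^\top Pu\sim\mathrm{Beta}(r/2,N/2)$. Reweighting by (1) gives the law of $\chi_r^2/(\chi_r^2+(1-\theta)\chi_N^2)$, with independent chi-squared variables. Therefore
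$$u^\top Pu\ \longrightarrow\ \frac{\rho}{\rho+(1-\theta)(1-\rho)}\qquad\text{in }\mathbb P_\theta\text{-probability}.\tag{2}$$
For $\theta$ close to one, the subspace almost contains $u$.

## 4. A linear lower bound for certification

### 4.1. Lower bound for detecting a planted vector

**Theorem 1.** *There is $c>0$ such that, uniformly over algorithms making at most $cd$ queries to $P$,*
$$\big|\mathbb P_{\theta_0}(\mathrm{accept})-\mathbb P_0(\mathrm{accept})\big|\longrightarrow0 .$$
*If $\nu$ is uniform on $\{\pm1\}$, the left side is $O(d^{-1/2})$.*

The condition $\theta_0<1$ is necessary. If $\theta_0=1$ and $x$ is Boolean, one query produces a kernel vector that is exactly orthogonal to a sign vector. This has probability zero under $\mathbb P_0$.

We first put the algorithm in a normal form. By fixing its coins, we may assume that it is deterministic. Let $\tau_t$ be its transcript after $t$ queries, and put
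$$W_t=\operatorname{span}(v_1,Pv_1,\dots,v_t,Pv_t).$$
Since $P^2=P$, the transcript determines $P$ on $W_t$. We may therefore take $v_{t+1}$ to be a unit vector orthogonal to $W_t$. We assume $T\le\min(r,N)/4$, and let $v_{T+1}$ be any such vector determined by $\tau_T$.

Almost surely,
$$Pv_j=\alpha_jv_j+\sqrt{\alpha_j(1-\alpha_j)}\,w_j,\qquad\alpha_j\in(0,1),$$
where $v_1,w_1,\dots,v_t,w_t$ are orthonormal. Put $a_j=\langle v_j,u\rangle$ and $b_j=\langle w_j,u\rangle$. The squared projections of $u$ onto $W_t\cap\operatorname{range}P$ and $W_t\cap\ker P$ are
$$p_t=\sum_{j\le t}\big(\sqrt{\alpha_j}\,a_j+\sqrt{1-\alpha_j}\,b_j\big)^2,\qquad n_t=\sum_{j\le t}\big(\sqrt{1-\alpha_j}\,a_j-\sqrt{\alpha_j}\,b_j\big)^2.\tag{3}$$
Their sum $y_t=\|\Pi_{W_t}u\|^2$ is the *overlap* at time $t$.

For a fixed $u$, the likelihood ratio of the transcript is
$$L_t(u,\theta)=\mathbb E_0[h_{u,\theta}(P)\mid\tau_t].$$
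By (1), it is holomorphic in $\theta$ on the open unit disc. Put $\theta_1=(1+\theta_0)/2$.

The proof has three ingredients. The first says that the cost of making $\theta$ complex is governed by the overlap.

**Lemma 1.** *For complex $|\theta|\le\theta_1$,*
$$L_t(u,\theta)=(1-\theta p_t)^{-N/2}\Big(1+\frac{\theta n_t}{1-\theta}\Big)^{-r/2}R_t(u,\theta),\tag{4}$$
*where $|R_t|\le C^t$, and $R_t\ge C^{-t}$ when $\theta\in[0,\theta_1]$. Consequently, for real $s\in[0,\theta_0]$,*
$$|L_t(u,\theta)|\le C^t\,e^{C|\theta-s|\,d\,y_t}\,L_t(u,s).\tag{5}$$

The second says that the overlap is $O((T+1)/d)$, with exponential tails.

**Proposition 1.** *There are $c_0,c_1>0$ such that, for $T\le c_0d$ and every $s\in[0,\theta_0]$,*
$$\mathbb E_s\,e^{c_1d\,y_T}\le C^{T+1}.$$

The third concerns the acceptance probability
$$\varphi(\theta)=\mathbb E_0\big[\mathbf 1_{\mathrm{accept}}\,L_T(u,\theta)\big]=\sum_{k\ge0}\varphi_k\theta^k .$$
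This function is holomorphic on the unit disc and equals $\mathbb P_\theta(\mathrm{accept})$ on $[0,1)$. Let $q$ be the inner product of two independent copies of $u$, and let $q_\circ$ be that of two independent uniform unit vectors. Define
$$m_k=\frac{\frac N2(\frac N2+1)\cdots(\frac N2+k-1)}{k!},\qquad\Delta_k=m_k\big(\mathbb Eq^{2k}-\mathbb Eq_\circ^{2k}\big).$$

**Proposition 2.** *For every $k\ge1$, $|\varphi_k|^2\le\Delta_k$. For each fixed $k$, $\Delta_k\to0$. There is $c_2>0$ such that $\Delta_k\le C$ for all $k\le c_2d$. In the Boolean case, $\Delta_k\le k^2/d$ in this range.*

These statements are proved in Appendices A.1–A.3.

*Proof of Theorem 1.* Let $T\le c_0d$. Let $\Omega\subset\mathbb C$ be the open $\omega$-neighborhood of $[0,\theta_0]$. Choose $\omega>0$ so that $\omega\le\theta_1-\theta_0$ and $C\omega\le c_1$, with $C$ as in (5). The domain $\Omega$ does not depend on $d$.

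For $\theta\in\Omega$, let $s$ be the nearest point of $[0,\theta_0]$. By (5) and Proposition 1,
$$|\varphi(\theta)|\le C^T\,\mathbb E_0\big[e^{c_1dy_T}L_T(u,s)\big]=C^T\,\mathbb E_s\,e^{c_1dy_T}\le C^{2T+1}.$$

For an integer $D\le c_2d$, put
$$G(\theta)=\varphi(\theta)-\sum_{k\le D}\varphi_k\theta^k .$$
By Proposition 2, the subtracted polynomial is bounded on $\Omega$ by $C/(1-\theta_1)$. After enlarging $C$, we have $|G|\le C^{T+1}$ on $\Omega$. Moreover, $G$ vanishes to order at least $D+1$ at zero.

The domain $\Omega$ is bounded and convex, so there is a conformal map $\Phi$ from $\Omega$ onto the unit disc with $\Phi(0)=0$. The maximum principle, applied to $G(\Phi^{-1}(z))/z^{D+1}$, gives
$$|G(\theta_0)|\le C^{T+1}|\Phi(\theta_0)|^{D+1}.$$
Write $|\Phi(\theta_0)|=e^{-c_3}$, where $c_3>0$. We obtain
$$|\varphi(\theta_0)-\varphi(0)|\ \le\ \sum_{k=1}^{D}\theta_0^k\sqrt{\Delta_k}\ +\ C^{T+1}e^{-c_3D}.\tag{6}$$

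Take $D=\lfloor c_2d\rfloor$. If $T\le cd$ with $c$ small enough, the last term is exponentially small. The sum tends to zero by Proposition 2 and dominated convergence. In the Boolean case it is at most $d^{-1/2}\sum_kk\theta_0^k$. None of these bounds depends on the algorithm, so they persist after averaging over its coins. ∎

Inequality (6) is the low-degree comparison announced in Sec. 1. As Appendix A.3 shows, $\sqrt{\Delta_k}$ is the $L^2$ distance between the degree-$2k$ parts of the likelihood ratios for a structured spike and a uniform spike. The remainder in (6) is at most $1/d$ once $D$ is a large enough multiple of $T+\log d$.

### 4.2. Lower bound under a general constraint

Theorem 1 lets us plant a feasible vector near the top eigenspace of a matrix without changing its spectrum.

**Theorem 2.** *Suppose that the constraint sets $\mathcal S=\mathcal S_d$ satisfy $\Pr(u\in\mathcal S_d)\to1$. For $\rho,\varepsilon\in(0,1)$, there is $c=c(\rho,\varepsilon,\nu)>0$ with the following property. Let $A$ be any random symmetric matrix whose law is invariant under orthogonal conjugation, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Every certifier with error $\delta$ and at most $cd$ queries satisfies*
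$$\Pr\Big(U<(1-\varepsilon)\lambda_{\lfloor\rho d\rfloor}+\varepsilon\lambda_d\Big)\le\delta+o(1).$$
*This holds even if the certifier is told the spectrum of $A$.*

The proof is in Appendix A.4. The term $\delta$ is unavoidable, because a certifier may output an arbitrary number with that probability.

### 4.3. Lower bound under the hypercube constraint

For the SK model, the query complexity jumps from at most logarithmic to linear at the spectral bound.

**Corollary 1.** *Let $A$ be a GOE matrix, let $\mathcal S=\{\pm d^{-1/2}\}^d$, and fix $\delta\in(0,1)$ and a level $\ell$. The least number of queries for which a certifier with error $\delta$ achieves $\Pr(U\le\ell)\to1$ is*

1. *$O(\log d)$ if $\ell>2$;*
2. *$\Theta(d)$ if $2\mathsf P_*<\ell<2$.*

The lower bound holds equally for every constraint in Theorem 2. This includes unit vectors with at most $\sigma d$ nonzero entries, for any fixed $\sigma>0$.

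### 4.4. Lower bound for operator norms and sparse eigenvalues

Say that an algorithm *estimates $F$ within a factor $K$* if, on every input $A$, its output lies in $[F(A),KF(A)]$ with probability at least $2/3$.

**Corollary 2.** *The following hold even when the inputs are restricted to orthogonal projections.*

1. *For every $K<\sqrt{\pi/2}$, estimating $\|A\|_{\infty\to2}=\max_{\|z\|_\infty\le1}\|Az\|$ within a factor $K$ requires $\Omega(d)$ queries.*
2. *For every $K\ge1$, there is $\sigma>0$ such that estimating $\max\{z^\top Az:\|z\|=1,\ \|z\|_0\le\sigma d\}$ within a factor $K$ requires $\Omega(d)$ queries.*

These are unconditional query counterparts of the NP-hardness of the little Grothendieck problem [6] and the small-set-expansion hardness of sparse PCA [8]. They apply even though the algorithm only has to output a number. Both corollaries are proved in Appendix A.5.

## 5. Conclusion

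Improving on the spectral certificate for the SK model costs as many matrix–vector products as reading the matrix, up to a constant factor. The same obstruction holds for every orthogonally invariant ensemble and every constraint that supports a bounded, centered, i.i.d. prior. The proof bounds the overlap that an algorithm can gain, uses this to bound its acceptance probability at complex signal strengths, and so reduces detection to a low-degree calculation. We have not determined the best constant in the linear bound, and subspaces of sublinear dimension remain to be studied.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Under $\mathbb P_0$ and given $\tau_t$, the following hold:

- the restriction of $P$ to $W_t^\perp$ is a Haar projection of rank $r-t$;
- $w_{t+1}$ is uniform on the unit sphere of $(W_t+\mathbb Rv_{t+1})^\perp$.

Indeed, the second statement follows from the first by invariance. The first follows by induction. The plane spanned by $v_{t+1}$ and $w_{t+1}$ contains one direction of the range and one of the kernel. Conditioning on $Pv_{t+1}$ preserves invariance under the orthogonal maps that fix $W_{t+1}$ pointwise.

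Thus, given $\tau_t$,
$$u^\top Pu=p_t+(1-y_t)\beta,\qquad\beta\sim\mathrm{Beta}\Big(\frac{r-t}2,\frac{N-t}2\Big).$$
With $z=\theta(1-y_t)/(1-\theta p_t)$, we have
$$1-\theta u^\top Pu=(1-\theta p_t)(1-z\beta),\qquad1-z=\frac{1-\theta+\theta n_t}{1-\theta p_t}.$$

For $z\in[0,1)$, substitute $\beta'=(1-z)\beta/(1-z\beta)$ in the Beta integral. The two Beta parameters sum to $d/2-t$, and $(1-z\beta)^{-1}=1+z\beta'/(1-z)$. Hence
$$\mathbb E(1-z\beta)^{-d/2}=(1-z)^{-(r-t)/2}\;\mathbb E\Big(1+\frac{z\beta}{1-z}\Big)^t.$$
This proves (4) for $\theta\in[0,1)$, with
$$R_t=(1-z)^{t/2}\;\mathbb E\Big(1+\frac{z\beta}{1-z}\Big)^t.$$

For complex $|\theta|<1$, we have $|z|\le|\theta|$, because $1-y_t\le1-|\theta|p_t$. We also have $\operatorname{Re}\frac{\theta}{1-\theta}>-\frac12$. Both sides of (4) are therefore holomorphic on the disc, with principal powers, and the identity extends. The bounds on $R_t$ follow from $|z|\le\theta_1$, and from $z\ge0$ when $\theta\ge0$.

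Finally, on $|\theta|\le\theta_1$,
$$\big|\partial_\theta\log(1-\theta p_t)\big|\le\frac{p_t}{1-\theta_1},\qquad\Big|\partial_\theta\log\Big(1+\frac{\theta n_t}{1-\theta}\Big)\Big|\le\frac{n_t}{(1-\theta_1)^2}.$$
Integrating from $s$ to $\theta$ gives (5). ∎

### A.2. Proof of Proposition 1

Put
$$\gamma=\frac1{8B^2},\qquad\mu=\frac{\gamma\rho^2}{8}.$$
We choose positive constants $\kappa,\zeta,\eta,\eta_1,c_0$ in this order, each sufficiently small in terms of the earlier ones. In this subsection $C$ does not depend on these five constants. Throughout, $t\le T\le c_0d$ and $s\in[0,\theta_0]$.

Let $E_t=\operatorname{span}(w_1,\dots,w_t)$ and $F_t=\operatorname{span}(v_1,\dots,v_{t+1})$. These subspaces are orthogonal and are determined by $\tau_t$. Put $\bar y_t=y_t+a_{t+1}^2$.

Call $\tau_t$ *flat* if every unit vector $z\in E_t$ satisfies $\sum_{i\in S}z_i^2\le\kappa$ for every set $S$ of $\lceil\zeta d\rceil$ coordinates. Call it *regular* if it is flat and $|\alpha_j-\rho|\le\kappa$ for all $j\le t$. We need four lemmas.

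**Lemma 2.** *$\mathbb P_0(\tau_t\text{ is not flat})\le e^{-\kappa d/32}$.*

*Proof.* Given the past, $w_j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. For a fixed unit vector $z$, the conditional expectation of $e^{\lambda\langle w_j,z\rangle}$ is thus at most $e^{\lambda^2/d}$. For a fixed unit vector $g\in\mathbb R^t$, iterating this bound gives
$$\mathbb P_0\Big(\sum_jg_j\langle w_j,z\rangle>\sqrt\kappa/2\Big)\le e^{-\kappa d/16}.$$

If flatness fails on $S$, this event occurs for some pair in fixed $1/4$-nets of the unit spheres of $\mathbb R^t$ and $\mathbb R^S$. The total number of pairs is at most $\binom d{\lceil\zeta d\rceil}9^{t+\lceil\zeta d\rceil}$. This is at most $e^{\kappa d/32}$ when $\zeta$ and $c_0$ are small. ∎

The next lemma says that $x$ has almost Gaussian tails along a flat subspace, although its tails in other directions may be heavier.

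**Lemma 3.** *For every fixed flat transcript,*
$$\mathbb E_x\Big[\exp\Big(\frac{1-\mu}2\|\Pi_{E_t}x\|^2+\frac\gamma2\|\Pi_{F_t}x\|^2\Big)\,\mathbf 1\{\|\Pi_{E_t}x\|^2\le B^2\eta d\}\Big]\le C^{t+1}.$$

*Proof.* Let $\psi(\lambda)=\log\mathbb Ee^{\lambda x_1}$. Then $\psi'(0)=0$, $\psi''(0)=1$, $0\le\psi''\le B^2$ and $|\psi'''|\le2B^3$. Since $B\ge1$,
$$|\psi'(\lambda)-\lambda|\le\min(B^2|\lambda|,\ B^3\lambda^2).$$

Let $g\in E_t$ satisfy $\|g\|\le3B\sqrt{\eta d}$. Its $\lceil\zeta d\rceil$ largest coordinates carry squared norm at most $\kappa\|g\|^2$, and every other coordinate has $g_i^2\le9B^2\eta/\zeta$. Applying $\psi'$ coordinatewise,
$$\|\psi'(g)-g\|^2\le\big(B^4\kappa+9B^8\eta/\zeta\big)\|g\|^2\le(\mu/2)^2\|g\|^2 .$$
Integrating along the segment from $0$ to $g$ gives $\sum_i\psi(g_i)\le\frac12(1+\frac\mu2)\|g\|^2$.

For any $g'\in F_t$, orthogonality gives $\langle\psi'(g),g'\rangle\le\frac\mu2\|g\|\|g'\|$. By Taylor's theorem,
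$$\log\mathbb E_xe^{\langle g+g',x\rangle}\le\sum_i\psi(g_i)+\langle\psi'(g),g'\rangle+\frac{B^2}2\|g'\|^2\le\frac{1+\mu}2\|g\|^2+B^2\|g'\|^2.\tag{7}$$

Now let $g\sim\mathcal N(0,(1-\mu)\Pi_{E_t})$ and $g'\sim\mathcal N(0,\gamma\Pi_{F_t})$ be independent. Fix $x$ with $\|\Pi_{E_t}x\|^2\le B^2\eta d$. Tilting by $e^{\langle g,x\rangle}$ shifts the mean of $g$ to $(1-\mu)\Pi_{E_t}x$. By Markov's inequality, the tilted law gives probability at least $1/2$ to the event $\|g\|\le B\sqrt{\eta d}+\sqrt{2t}$. This radius is at most $3B\sqrt{\eta d}$. Hence
$$\exp\Big(\frac{1-\mu}2\|\Pi_{E_t}x\|^2+\frac\gamma2\|\Pi_{F_t}x\|^2\Big)\le2\,\mathbb E_{g,g'}\Big[e^{\langle g+g',x\rangle}\,\mathbf 1\{\|g\|\le3B\sqrt{\eta d}\}\Big].$$

Average over $x$, apply (7), and evaluate the Gaussian integrals. The result is at most $2\mu^{-t}(3/4)^{-(t+1)/2}$. ∎

Let $\mathcal G$ be the event $d\le(1+\mu)\|x\|^2$.

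**Lemma 4.** *$\mathbb E_s\big[e^{\mu d\bar y_t/2}\,\mathbf 1\{\mathcal G,\ \tau_t\text{ regular},\ y_t\le\eta\}\big]\le C^{t+1}$.*

*Proof.* Fix a regular transcript and suppose that $y_t\le\eta$. Expand the logarithms in (4) to first order, and replace each $\alpha_j$ in (3) by $\rho$. This gives
$$\log L_t(u,s)\le C(t+1)+\frac d2\sum_{j\le t}Q(a_j,b_j)+C(\kappa+\eta)\,d\,y_t,$$
where
$$\begin{aligned}Q(a,b)&=(1-\rho)s\big(\sqrt\rho\,a+\sqrt{1-\rho}\,b\big)^2-\frac{\rho s}{1-s}\big(\sqrt{1-\rho}\,a-\sqrt\rho\,b\big)^2\\&=b^2-\frac1{1-s}\Big((1-s+\rho s)\,b-s\sqrt{\rho(1-\rho)}\,a\Big)^2 .\end{aligned}$$

We have $1/(1-s)\ge\gamma$, $1-s+\rho s\ge\rho$ and $s\sqrt{\rho(1-\rho)}\le1/2$. The inequality $(X-X')^2\ge X^2/2-X'^2$ therefore yields
$$Q(a,b)\le(1-4\mu)b^2+\frac\gamma4a^2 .$$

Choose $\kappa$ and $\eta$ so that $C(\kappa+\eta)\le\mu/2$. Since $2\mu\le\gamma/4$,
$$\log\big(L_t(u,s)\,e^{\mu d\bar y_t/2}\big)\le C(t+1)+\frac d2\Big((1-2\mu)\|\Pi_{E_t}u\|^2+\frac\gamma2\|\Pi_{F_t}u\|^2\Big).$$
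On $\mathcal G$, the last term is at most the exponent in Lemma 3. Also, $y_t\le\eta$ implies $\|\Pi_{E_t}x\|^2\le B^2\eta d$.

Change measure from $\mathbb P_s$ to $\mathbb P_0$, under which $x$ is independent of $\tau_t$. Applying Lemma 3 to each regular transcript finishes the proof. ∎

The last lemma shows that a single response cannot turn a small overlap into a large one.

**Lemma 5.** *Under $\mathbb P_s$, condition on $(u,\tau_t)$ with $t<T$ and $\bar y_t\le\eta_1$. With probability at least $1-4e^{-\eta_1d/C}$, both $|\alpha_{t+1}-\rho|\le\kappa$ and $y_{t+1}\le\eta$.*

*Proof.* Put $H=(W_t+\mathbb Ru)^\perp$, which has dimension $d-2t-1$. Write $v_{t+1}=v+v'$ with $v\in H$ and $v'\perp H$. Then $\|v'\|^2=a_{t+1}^2/(1-y_t)\le2\eta_1$.

The density (1) depends only on $u^\top Pu$. The conditional law of $P$ is therefore invariant under orthogonal maps that fix $H^\perp$ pointwise. Hence $(v^\top Pv,\ v^\top Pu)$ has the same law as
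$$\big(\|v\|^2\,\xi^\top P\xi,\ \ \|v\|\,\xi^\top Pu\big),$$
where $\xi$ is uniform on the unit sphere of $H$ and independent of $P$.

Given $P$, the means of $\xi^\top P\xi$ and $\xi^\top Pu$ are $\rho+O((t+1)/d)$ and $0$. By Lévy's inequality, both variables are within $\sqrt{\eta_1}$ of their means with the stated probability. Adding back $v'$ gives
$$|\alpha_{t+1}-\rho|+|\langle Pv_{t+1},u\rangle|\le C\sqrt{\eta_1}.$$

Finally,
$$b_{t+1}=\frac{\langle Pv_{t+1},u\rangle-\alpha_{t+1}a_{t+1}}{\sqrt{\alpha_{t+1}(1-\alpha_{t+1})}},$$
so $y_{t+1}=\bar y_t+b_{t+1}^2\le C\eta_1$. Both conclusions follow for small $\eta_1$. ∎

*Proof of Proposition 1.* Consider the following bad events under $\mathbb P_s$.

1. The event $\mathcal G$ fails. By Hoeffding's inequality, this has probability at most $e^{-d/C}$.
2. We have $y_t\le\eta$, but $\tau_t$ is not flat. Inequality (5) with base point $0$ gives $L_t(u,s)\le C^te^{C\eta d}$ on this event. By Lemma 2, its probability is at most $C^te^{C\eta d-\kappa d/32}$.
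3. The event $\mathcal G$ holds, $\tau_t$ is regular and $y_t\le\eta$, but $\bar y_t>\eta_1$. By Lemma 4, this has probability at most $C^{t+1}e^{-\mu\eta_1d/2}$.
4. We have $t<T$ and $\bar y_t\le\eta_1$, but a conclusion of Lemma 5 fails. This has probability at most $4e^{-\eta_1d/C}$.

By the order in which the constants were chosen, the union of these events over $t\le T$ has probability at most $e^{-c'd}$ for some $c'>0$.

Suppose that none of them occurs. The empty transcript is regular and $y_0=0$. If $t<T$, $\tau_t$ is regular and $y_t\le\eta$, then excluding event 3 gives $\bar y_t\le\eta_1$. Excluding event 4 gives $y_{t+1}\le\eta$ and $|\alpha_{t+1}-\rho|\le\kappa$. Excluding event 2 then shows that $\tau_{t+1}$ is flat, and hence regular. By induction, $\tau_T$ is regular and $y_T\le\eta$.

Put $c_1=\min(\mu/2,c')$. By Lemma 4 and $y_T\le1$,
$$\mathbb E_se^{c_1dy_T}\le C^{T+1}+e^{(c_1-c')d}\le C^{T+1}+1 .$$
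Enlarging $C$ completes the proof. ∎

### A.3. Proof of Proposition 2

**The coefficient bound.** Given $u$, the likelihood ratio of $Y$ relative to a standard Gaussian matrix is
$$\Lambda_{u,\theta}(Y)=(1-\theta)^{-N/2}\exp\Big(-\frac{\theta\|Yu\|^2}{2(1-\theta)}\Big)=\sum_{k\ge0}\theta^k\Lambda^{(k)}_u(Y).$$
This is the generating function of the Laguerre polynomials in $\|Yu\|^2/2$, and it converges in $L^2$ for $|\theta|<1$. A Gaussian integral gives
$$\mathbb E_Y[\Lambda_{u,\theta}\Lambda_{u',\theta'}]=\big(1-\theta\theta'\langle u,u'\rangle^2\big)^{-N/2},$$
where $Y$ is standard Gaussian. Comparing coefficients,
$$\mathbb E_Y\big[\Lambda_u^{(k)}\Lambda_{u'}^{(k)}\big]=m_k\langle u,u'\rangle^{2k}.\tag{8}$$

Let $\Lambda^{(k)}$ be the average of $\Lambda_u^{(k)}$ over our prior, and let $\Lambda_\circ^{(k)}$ be its average over a uniform unit vector. Acceptance is a function of $Y$, so $\varphi_k=\mathbb E_Y[\mathbf 1_{\mathrm{accept}}\Lambda^{(k)}]$.

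With a uniform spike, $P$ is Haar for every $\theta$, so the acceptance probability does not depend on $\theta$. Thus $\mathbb E_Y[\mathbf 1_{\mathrm{accept}}\Lambda_\circ^{(k)}]=0$ for $k\ge1$. The inner product of a uniform unit vector with any independent unit vector has the law of $q_\circ$. By Cauchy–Schwarz and (8),
$$|\varphi_k|^2\le\mathbb E_Y\big(\Lambda^{(k)}-\Lambda_\circ^{(k)}\big)^2=\Delta_k .$$

**The uniform bound.** Take $c_2\le\rho/8$. For $k\le c_2d$,
$$m_k\le\frac{\big((1-\rho/2)\,d/2\big)^k}{k!},\qquad\text{so}\qquad m_kq^{2k}\le e^{(1-\rho/2)dq^2/2}.\tag{9}$$

Choose $\epsilon\in(0,1)$ with $(1-\rho/2)(1-\epsilon)^{-2}<(1+B^2\epsilon)^{-1}$. For independent $x,x'$, let $\mathcal E$ be the event
$$\|x\|^2\ge(1-\epsilon)d,\qquad\|x'\|^2\ge(1-\epsilon)d,\qquad|\langle x,x'\rangle|\le\epsilon d .$$
Hoeffding's inequality gives $\Pr(\mathcal E^c)\le4e^{-d/C}$.

Put $Z=\langle x,x'\rangle/\sqrt d$. On $\mathcal E$ we have $dq^2\le Z^2/(1-\epsilon)^2$. For $0\le z\le\epsilon\sqrt d$, Bernstein's inequality gives
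$$\Pr(|Z|\ge z)\le2\exp\Big(-\frac{z^2}{2(1+B^2\epsilon)}\Big).$$
Integrating this tail,
$$\mathbb E\big[e^{(1-\rho/2)dq^2/2}\,\mathbf 1_{\mathcal E}\big]\le C.\tag{10}$$

On $\mathcal E^c$, use $m_kq^{2k}\le d^k/k!\le(e/c_2)^{c_2d}$. For small $c_2$, this event contributes at most one. Together with (9) and (10), we get $\Delta_k\le m_k\mathbb Eq^{2k}\le C$.

**Fixed $k$.** By the central limit theorem, $\sqrt d\,q$ converges in law to a standard Gaussian. By (10) and the bound on $\Pr(\mathcal E^c)$, its moments converge too, so $d^k\,\mathbb Eq^{2k}\to(2k-1)!!$. For the sphere,
$$\mathbb Eq_\circ^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}.\tag{11}$$
Since $m_k=O(d^k)$, it follows that $\Delta_k\to0$.

**The Boolean case.** Here $\mathbb Eq^{2k}\le(2k-1)!!\,d^{-k}$, while (11) is at least $(2k-1)!!\,d^{-k}(1-k^2/d)$. By (9),
$$\Delta_k\le\frac{(2k-1)!!}{2^kk!}\cdot\frac{k^2}d\le\frac{k^2}d .\qquad∎$$

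### A.4. Proof of Theorem 2

Choose $\theta_0$ so that the limit in (2) exceeds $1-\varepsilon$. We turn a certifier into a test for $P$.

Sample $\lambda_1\ge\dots\ge\lambda_d$ from the law of the spectrum of $A$. Let $O_1:\mathbb R^r\to\operatorname{range}P$ and $O_0:\mathbb R^N\to\ker P$ be independent uniformly random isometries. Define
$$\widetilde A=O_1\operatorname{diag}(\lambda_1,\dots,\lambda_r)\,O_1^\top+O_0\operatorname{diag}(\lambda_{r+1},\dots,\lambda_d)\,O_0^\top .$$

Each product $\widetilde Av$ can be simulated exactly with two queries to $P$. We sample the isometries only where they are needed. Given its values on a subspace, a uniform isometry remains uniform between the orthogonal complements.

1. Query $Pv$, which splits $v$ into its range and kernel components. Apply $O_1^\top$ and $O_0^\top$ to them. The preimage of a new direction is a uniform unit vector in the unused part of $\mathbb R^r$ or $\mathbb R^N$, so no further query is needed.
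2. Multiply by the diagonal matrices, and apply $O_1$ and $O_0$. This needs at most one fresh uniform direction in the unused part of the range, and one in the unused part of the kernel. Query $Pg$ for a fresh standard Gaussian $g$. Given $P$, the vectors $Pg$ and $g-Pg$ are independent standard Gaussians on the two spaces. Gram–Schmidt gives the required directions.

Run the certifier on $\widetilde A$, supplying the spectrum if desired. Accept if $U<(1-\varepsilon)\lambda_r+\varepsilon\lambda_d$.

Under $\mathbb P_0$, the matrix $\widetilde A$ has the law of $A$. Under $\mathbb P_{\theta_0}$, with probability $1-o(1)$ we have $u\in\mathcal S$ and $u^\top Pu\ge1-\varepsilon$. In that case,
$$\operatorname{val}_{\mathcal S}(\widetilde A)\ge\lambda_r\,u^\top Pu+\lambda_d\,(1-u^\top Pu)\ge(1-\varepsilon)\lambda_r+\varepsilon\lambda_d .$$
Definition 1 then gives $\mathbb P_{\theta_0}(\mathrm{accept})\le\delta+o(1)$. If the certifier makes at most half the number of queries allowed in Theorem 1, the same bound holds under $\mathbb P_0$. ∎

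### A.5. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For a standard Gaussian vector $g$, output
$$U=\big(\|A^mg\|/\delta\big)^{1/m}.$$
Let $z$ be a unit eigenvector whose eigenvalue has modulus $\|A\|$. With probability at least $1-\delta$ we have $|\langle g,z\rangle|\ge\delta$, and then $U\ge\|A\|\ge\operatorname{val}_{\mathcal S}(A)$. So this is a certifier with $m$ queries. Also, $U\le\|A\|(\|g\|/\delta)^{1/m}$. Taking $m$ to be a large multiple of $\log d$ proves the first claim.

For the second claim, $d$ queries determine $\operatorname{val}_{\mathcal S}(A)$, which is below $\ell$ with probability tending to one. Conversely, by the semicircle law and $\lambda_d\to-2$, we can fix $\rho$ and $\varepsilon$ so small that
$$(1-\varepsilon)\lambda_{\lfloor\rho d\rfloor}+\varepsilon\lambda_d>\ell$$
with probability tending to one. Theorem 2, with $\nu$ uniform on $\{\pm1\}$, gives $\Pr(U\le\ell)\le\delta+o(1)$ for every certifier with at most $cd$ queries. ∎

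*Proof of Corollary 2.* In each case we show that, with probability tending to one, the values under $\mathbb P_0$ and $\mathbb P_{\theta_0}$ are separated by a factor greater than $K$. An estimator would then give a test with advantage $1/3-o(1)$. By Theorem 1, it needs $\Omega(d)$ queries.

For the first claim, duality gives
$$\|P\|_{\infty\to2}=\max\{\|z\|_1:z\in\operatorname{range}P,\ \|z\|=1\}.$$
On the unit sphere, $\|z\|_1/\sqrt d$ is 1-Lipschitz and its mean tends to $\sqrt{2/\pi}$. Under $\mathbb P_0$, the range of $P$ is a uniform rotation of $\mathbb R^r$. Apply Lévy's inequality to the image of an $\varepsilon$-net with at most $(3/\varepsilon)^r$ points. If $\rho$ is small in terms of $\varepsilon$, then with probability tending to one,
$$\|P\|_{\infty\to2}\le\frac{\sqrt{2/\pi}+\varepsilon}{1-\varepsilon}\,\sqrt d .$$
With a Boolean prior and $\theta_0$ close to one, (2) gives $\|P\|_{\infty\to2}\ge\|Px\|\ge(1-\varepsilon)\sqrt d$ under $\mathbb P_{\theta_0}$. The ratio exceeds $K$ for small $\varepsilon$.

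For the second claim, fix a unit vector $z$. Under $\mathbb P_0$, the variable $\|Pz\|$ has mean at most $\sqrt\rho$ and satisfies Lévy's inequality. Take a $1/2$-net of the unit sphere on each support of size $\lfloor\sigma d\rfloor$. These nets have at most $(5e/\sigma)^{\sigma d}$ points in total. With probability tending to one, the sparse top eigenvalue of $P$ is therefore at most
$$4\Big(\sqrt\rho+C_*\sqrt{\sigma\log(5e/\sigma)}\Big)^2,$$
where $C_*$ is an absolute constant. Choose $\rho$ and $\sigma$ to make this less than $1/(2K)$.

Now let $\nu$ put mass $\sigma/4$ on each of $\pm\sqrt{2/\sigma}$ and the remaining mass on zero. Choose $\theta_0$ so that the limit in (2) exceeds $1/2$. Under $\mathbb P_{\theta_0}$, with probability tending to one, $u$ has at most $\sigma d$ nonzero entries and $u^\top Pu\ge1/2$. ∎
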